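# A Bregman–Newton Method for the Whole Pareto Front: Adaptive Bounds and Optimal Short-Step Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the number of Newton steps needed to approximate the whole Pareto front of a convex problem with a fixed number $m\ge2$ of objectives. The feasible set is bounded and has a $\nu$-self-concordant barrier, and a point near its analytic center is given. The objectives are affine with values in $[0,1]$; convex objectives are handled through a barrier for their epigraph. We give a Newton method, controlled by the Bregman distance of the barrier, whose output points have convex combinations that dominate every feasible point up to $\varepsilon$. It takes $O(\sqrt\nu\,\varepsilon^{-(m-1)/2})$ Newton steps, which is the optimal worst-case order in both $\nu$ and $\varepsilon$ among short-step methods. The method also adapts to the front. If $m\le3$ and some $k$ points achieve accuracy $\varepsilon$, it takes $O(\sqrt\nu\,k\log^{m-1}(2+\varepsilon^{1-m}/k^2))$ steps without knowing $k$. For $m=2$ and $k\ge2$ with $16(k+1)^2\varepsilon\le1$, this bound is also worst-case optimal among short-step methods. For $m>3$ it holds with $k$ replaced by the size of a suitable subdivision of the weights into simplices.

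**Keywords.** Bregman distance; Convex multiobjective optimization; Newton method; Pareto front; Self-concordant barrier.

## 1. Introduction

The solution of a multiobjective problem is a set, whereas one run of a descent method aims at one point. This is true of the Newton method of Fliege, Graña Drummond and Svaiter [14], and of the regularized Newton method whose global rate was recently studied by Wu, Wang and Hu [22]. Ansary and Dutta [2] extended the multiobjective Newton method to constrained convex problems by adding a Bregman distance to the subproblem, which keeps the iterates in the interior. To draw the Pareto front, they restart their method from a hundred initial points. This raises the question studied here: how many interior Newton steps does the whole front cost?

The number of points needed is well understood. By the results of Dudley [11] and of Bronshtein and Ivanov [8], a convex front with $m$ objectives can be approximated within $\varepsilon$ by a polyhedron with $O(\varepsilon^{-(m-1)/2})$ facets or vertices. Schemes with this order of convergence are studied in [3, 15, 20]. For bi-objective linear programs, Diakonikolas and Yannakakis [10] compute smallest approximations with respect to multiplicative error. Daskalakis, Diakonikolas and Yannakakis [9] compare the number of weighted sums solved by the bi-objective chord algorithm with the smallest size. These works treat a scalar optimization problem as one operation.

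Less is known about Newton steps. Fliege [13] analyzed a warm-start interior-point method for convex multicriteria problems. Bergou, Diouane and Kungurtsev [6] obtained a doubly logarithmic number of Newton steps per point of a sufficiently fine grid of weights, for strongly convex objectives. Blanco, Puerto and El-Haj Ben-Ali [7] recover all efficient vertices of a linear problem from semidefinite programs, whose size is not polynomial.

We use Bregman distances to pass from one part of the front to another. Our kernel is a $\nu$-self-concordant barrier, in place of the finite kernels of [2]. For a bounded problem with affine objectives scaled to $[0,1]$, started near the analytic center, Theorem 4.1 bounds the total number of Newton steps by
$$
C_m\sqrt\nu\,\min\Big\{\varepsilon^{-(m-1)/2},\ T\log^{m-1}\big(2+\varepsilon^{1-m}/T^2\big)\Big\}.
$$
Here $T$ is the number of simplices in any subdivision of the weights such that one point is $\varepsilon$-optimal throughout each simplex. The method is not given this subdivision. For $m\le3$, one can take $T$ proportional to the size of the smallest $\varepsilon$-approximation. No strong convexity, condition number or smoothness of the front enters the bound.

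Solving $O(\varepsilon^{-(m-1)/2})$ well chosen scalar problems separately gives the first bound with an extra logarithmic factor. We remove that factor, and show in Section 5 that what remains is optimal among short-step methods. The second bound can be far smaller, since for a fixed polyhedral front it is polylogarithmic in $1/\varepsilon$. For three objectives it is nearly linear in the smallest possible output. We are not aware of an earlier bound of this kind, even for the number of weighted sums solved.

Several ideas are borrowed. The square-root estimate in Lemma 2.2 is of the type used by Dvurechensky and Nesterov [12], and the short-step model follows Nesterov and Todd [19]. Our cells are versions of Macbeath regions, whose use as metric balls is developed by Abdelkader and Mount [1]. Sorting caps by volume and passing to polar bodies is a technique of Arya, Arya, da Fonseca and Mount [4]. Vernicos and Walsh [21] relate such volumes to the number of flags of approximating polytopes. Our contribution is a method that discovers these regions at a cost of $O(\sqrt\nu)$ Newton steps each, together with the resulting upper and lower bounds. The constants $C_m$ are large, and we make no claim about practical performance.

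## 2. Preliminaries, Barriers, and Bregman Distances

Let $m\ge2$, let $S\subset\mathbb R^n$ be nonempty, open, bounded and convex, and consider
$$
\min_{x\in\bar S}F(x)=(f_1(x),\dots,f_m(x)),\tag{MOP}
$$
with each $f_j$ convex and continuous. Vector inequalities are componentwise. We write $e=(1,\dots,1)$, and $\Delta$ is the unit simplex of $\mathbb R^m$. The symbols $C_m,c_m$ denote positive constants that depend only on $m$ and may change from line to line.

The *upper image* is the closed convex set $U=F(\bar S)+\mathbb R^m_+$. For $w\ge0$, put
$$
\sigma(w)=\min_{y\in U}\langle w,y\rangle,\qquad g(w,y)=\langle w,y\rangle-\sigma(w).
$$
We call $g(w,y)$ the *$w$-gap* of $y$.

A finite set $X\subset\bar S$ is an *$\varepsilon$-approximation* if, for each $x\in\bar S$, some convex combination of the vectors in $F(X)$ is at most $F(x)+\varepsilon e$. The same combination of the points of $X$ then dominates $x$ up to $\varepsilon$. By the minimax theorem, this property is equivalent to
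$$
\min_{x\in X}g(\lambda,F(x))\le\varepsilon\qquad\text{for all }\lambda\in\Delta.\tag{2.1}
$$

Let $k(\varepsilon)$ be the least size of an $\varepsilon$-approximation. Let $T(\varepsilon)$ be the least number of $(m-1)$-simplices, with disjoint relative interiors and union $\Delta$, such that each simplex $\tau$ has a point $y_\tau\in U$ with $g(\cdot,y_\tau)\le\varepsilon$ on $\tau$. Both numbers depend only on $U$ and $\varepsilon$, and are nonincreasing in $\varepsilon$.

**Basic assumptions.**

- **A1.** $F(x)=Ax+b$ is affine and $F(\bar S)\subset[0,1]^m$.
- **A2.** A $\nu$-self-concordant barrier $h$ for $S$ is given, with $\nu\ge1$.
- **A3.** A point $x^0\in S$ with $\|\nabla h(x^0)\|^*_{x^0}\le1/9$ is given.

Here $\|d\|_x=\langle d,\nabla^2h(x)d\rangle^{1/2}$, and $\|\cdot\|_x^*$ is the dual norm. Assumption A3 is the usual initialization of a path-following method.

Convex objectives with values in $[0,1)$ are brought to the form A1 by minimizing $y$ over the closure of
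$$
\{(x,y):x\in S,\ F(x)<y<e\}.
$$
This preserves $U$, and an $\varepsilon$-approximation of the new problem projects to one of the original problem. Assumptions A2 and A3 then refer to the new set. For instance, for convex quadratic objectives on a box, the logarithmic barrier has $\nu=2n+2m$. From now on A1–A3 are in force.

**Lemma 2.1.** *If $0<\delta<\delta'$, then $T(\delta')\le C_m\,k(\delta)^{\lfloor m/2\rfloor}$.*

*Proof.* Let $y^1,\dots,y^k$ be the objective vectors of a smallest $\delta$-approximation. For generic $\eta_i\in(0,\delta'-\delta)$, the $m$-dimensional polytope
$$
\{(\lambda,s):\lambda\in\Delta,\ -1\le s\le\langle\lambda,y^i\rangle+\eta_i\ \text{ for all }i\}
$$
is simple. It has at most $k+m+1$ facets, and hence at most $C_mk^{\lfloor m/2\rfloor}$ vertices by the upper bound theorem [16]. The barycentric subdivision of its boundary has $m!$ maximal simplices per vertex. Those lying in the upper facets project onto a subdivision of $\Delta$. On the projection of the facet belonging to $y^i$, (2.1) gives $g(\cdot,y^i)\le\delta'$. ∎

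We use four standard facts; see [17, Chapter 5] and [18].

- **(N1)** If $x\in S$ and $\|d\|_x<1$, then $x+d\in S$.
- **(N2)** If $\|c+\nabla h(x)\|^*_x\le\beta<1$, then the *Newton step* $x^+=x-\nabla^2h(x)^{-1}(c+\nabla h(x))$ satisfies $\|c+\nabla h(x^+)\|^*_{x^+}\le\beta^2/(1-\beta)^2$.
- **(N3)** Under the same hypothesis, $\langle c,x-z\rangle\le\nu+(\beta+\sqrt\nu)\beta/(1-\beta)$ for all $z\in\bar S$.
- **(N4)** The conjugate $h^*$ is self-concordant on $\mathbb R^n$. If $\|u-\nabla h(x)\|_x^*\le\beta<1$, then $\nabla^2h^*(u)\succeq(1-\beta)^2\nabla^2h(x)^{-1}$.

For $w\ge0$, set $c(w)=2\nu A^{\mathsf T}w$, and let $x(w)=\nabla h^*(-c(w))$ be the minimizer of $2\nu\langle w,F\rangle+h$. Call $x\in S$ *$w$-centered* if $\|c(w)+\nabla h(x)\|_x^*\le1/9$. Thus $x^0$ is $0$-centered. By (N3),
$$
g(w,F(x))\le1\quad\text{whenever $x$ is $w$-centered.}\tag{2.2}
$$

Let $D_h(x,z)=h(x)-h(z)-\langle\nabla h(z),x-z\rangle$ be the Bregman distance of $h$. A change of weights is a Bregman proximal subproblem:
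$$
x(w')=\operatorname*{argmin}_x\big\{2\nu\langle w'-w,F(x)\rangle+D_h(x,x(w))\big\}.
$$
The symmetrized distance between the two centers can be read off in objective space:
$$
\begin{aligned}
J(w,w')&:=D_h(x(w),x(w'))+D_h(x(w'),x(w))\\
&=2\nu\,\langle w'-w,\,F(x(w))-F(x(w'))\rangle .
\end{aligned}\tag{2.3}
$$
We solve the subproblem approximately as follows.

**Procedure Move$(x,w,w')$.** Put $p=c(w')-c(w)$ and $s=0$. If $p=0$, return $x$. Otherwise, while $s<1$, perform the two updates
$$
s\leftarrow\min\Big\{1,\ s+\frac5{36\|p\|^*_x}\Big\},\qquad
x\leftarrow x-\nabla^2h(x)^{-1}\big(c(w)+sp+\nabla h(x)\big),
$$
and then return $x$.

**Lemma 2.2.** *If $x$ is $w$-centered, then Move$(x,w,w')$ returns a $w'$-centered point after at most $1+10\sqrt{J(w,w')}$ Newton steps. Each step has local norm at most $1/4$.*

*Proof.* Assume $p\ne0$. An update of $s$ raises $\|c(w)+sp+\nabla h(x)\|^*_x$ to at most $1/9+5/36=1/4$. By (N2), the Newton step brings it back to at most $1/9$.

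Let $\psi(s)=-\langle p,\nabla h^*(-c(w)-sp)\rangle$. Then $\psi$ is nondecreasing and $\psi(1)-\psi(0)=J(w,w')$. Suppose that iteration $i$ starts at $x$ and does not reach $s=1$. It increases $s$ by $t_i=5/(36\|p\|_x^*)$. By (N4), it increases $\psi$ by an amount
$$
b_i\ge t_i\,(3/4)^2(\|p\|_x^*)^2 .
$$
Hence $\sqrt{t_ib_i}\ge5/48$. On the other hand, the Cauchy–Schwarz inequality gives $\sum_i\sqrt{t_ib_i}\le\sqrt{J(w,w')}$. There are therefore at most $10\sqrt{J(w,w')}$ such iterations. ∎

## 3. Caps, Frames, and the Newton Method

Lemma 2.2 suggests changing the weights by amounts for which $J$ is of order $\nu$. We describe such changes by a norm that depends only on $U$. For $w>0$, define
$$
\Gamma(w)=\{y\in U:g(w,y)\le1\},\qquad |v|_w=\max_{y,y'\in\Gamma(w)}\langle v,y-y'\rangle .
$$
The *cap* $\Gamma(w)$ is compact and convex with nonempty interior, so $|\cdot|_w$ is a norm. If $F(x)+z\in\Gamma(w)$ with $z\ge0$, then $\langle w,z\rangle\le1$. Consequently,
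$$
\Gamma(w)\subset[0,2]^m\qquad\text{for }w\ge e.\tag{3.1}
$$

**Lemma 3.1.** *Let $w>0$ and $v\in\mathbb R^m$.*

*(a) $|w|_w=1$, and $|v_j|\le w_j|v|_w$ for every $j$.*

*(b) If $t\ge1$ and $y,y'\in U$ have $w$-gap at most $t$, then $|\langle v,y-y'\rangle|\le t|v|_w$.*

*(c) Suppose that $|w'-w|_w\le1/2$. Then $w'>0$, the points of $\Gamma(w')$ have $w$-gap at most $2$, and the points of $\Gamma(w)$ have $w'$-gap at most $2$. Moreover,*
$$
\tfrac12|\cdot|_w\le|\cdot|_{w'}\le2|\cdot|_w,
$$
*and Move$(x,w,w')$ takes at most $16\sqrt\nu$ steps from any $w$-centered $x$.*

*Proof.* Let $y^*\in U$ have $w$-gap zero. Increasing its $j$th coordinate by $1/w_j$ gives a point of $U$ with gap one, which proves (a). For (b), contract $y$ and $y'$ towards $y^*$ by the factor $1/t$.

In (c), positivity follows from (a). If $y\in U$ and $t=g(w,y)\ge1$, then (b) gives
$$
g(w',y)\ge\langle w',y-y^*\rangle\ge t-t/2=t/2 .
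$$
Thus the points of $\Gamma(w')$ have $w$-gap at most $2$, and any $\hat y\in U$ with $w'$-gap zero lies in $\Gamma(w)$. For $y\in\Gamma(w)$, it follows that
$$
g(w',y)=\langle w,y-\hat y\rangle+\langle w'-w,y-\hat y\rangle\le3/2 .
$$
The comparison of norms now follows from (b).

Finally, by (2.2), both $F(x(w))$ and $F(x(w'))$ have $w$-gap at most $2$. So (2.3) and (b) give $J(w,w')\le2\nu$. Lemma 2.2 bounds the number of steps by $1+10\sqrt{2\nu}\le16\sqrt\nu$. ∎

The algorithm does not know $|\cdot|_w$, but it can estimate this norm by Newton steps. Given $w>0$ and a $w$-centered point $x$, we say that $v$ *passes the test at $w$* if

1. $w+v>0$ and $w-v>0$;
2. each of the two runs Move$(x,w,w\pm v)$ ends within $16\sqrt\nu$ steps, at a point $x_\pm$;
3. $\langle v,F(x_-)-F(x_+)\rangle\le1$.

A run is abandoned when its budget is exhausted, so a test costs at most $32\sqrt\nu$ Newton steps. By (2.3), the third condition is a computable counterpart of the Bregman bound $J(w-v,w+v)\le4\nu$.

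**Lemma 3.2.** *If $|v|_w\le1/2$, then $v$ passes the test. If $v$ passes the test, then $|v|_w\le5$.*

*Proof.* Write $y_\pm=F(x_\pm)$. If $|v|_w\le1/2$, Lemma 3.1(c) gives the first two conditions and shows that $y_\pm$ have $w$-gap at most $2$. Lemma 3.1(b) gives the third condition.

Conversely, let $v$ pass, and let $y,y'\in\Gamma(w)$. By (2.2), $\langle w+v,y_+-y\rangle\le1$. Hence
$$
\langle v,y_+-y\rangle\le1+\langle w,y-y_+\rangle\le2 .
$$
In the same way, $\langle v,y'-y_-\rangle\le2$. Adding the third condition gives $\langle v,y'-y\rangle\le5$. ∎

An $m\times m$ matrix $V$ is a *frame at $w$* if
$$
\tfrac14\|a\|_\infty\le|Va|_w\le5\|a\|_1\qquad\text{for all }a\in\mathbb R^m.\tag{3.2}
$$
By (3.1) and Lemma 3.1(a), the identity matrix is a frame at $e$.

The next lemma carries a frame to a nearby weight with no deterioration of the constants in (3.2). It uses the classical choice of a basis of maximal determinant, as in [5]. Let
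$$
\mathcal G=\tfrac1{40m}\mathbb Z^m\cap[-4,4]^m .
$$

**Lemma 3.3.** *Let $V$ be a frame at $\bar w$, let $|w-\bar w|_{\bar w}\le1/2$, and let a $w$-centered point be given. Test all vectors $Va$, $a\in\mathcal G$, at $w$. Among the matrices whose columns are vectors that passed, let $V'$ maximize $|\det V'|$. Then $V'$ is a frame at $w$.*

*Proof.* Lemma 3.1(c) gives $\|a\|_\infty/8\le|Va|_w\le10\|a\|_1$. Suppose that $|Va|_w\le1/4$. The point $a$ is a convex combination of the vertices $a'$ of a cube of the lattice $\frac1{40m}\mathbb Z^m$. Each of these vertices satisfies
$$
|Va'|_w\le\frac14+\frac{10m}{40m}=\frac12 .
$$
Hence $a'\in\mathcal G$, and $Va'$ passes. So the convex hull of the vectors that passed contains the ball $\{v:|v|_w\le1/4\}$. In particular, $V'$ is invertible.

By maximality and Cramer's rule, every vector $v$ that passed satisfies $\|V'^{-1}v\|_\infty\le1$. This extends to their convex hull and proves the left inequality in (3.2). The right inequality follows from Lemma 3.2. ∎

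### 3.1. An algorithm for the whole front

Fix $\varepsilon\in(0,1]$ and put
$$
R=\frac{m+2}\varepsilon,\qquad W^*=e+R\Delta,\qquad W=W^*\cup\{te:1\le t\le1+R/m\}.
$$
The set $W$ is connected. A *node* is a triple $(w,x,V)$, where $w\in W$, the point $x$ is $w$-centered, and $V$ is a frame at $w$. Its *cell* is the open parallelotope
$$
\{w+Va:\|a\|_\infty<1/(10m)\}.
$$

**Algorithm 1** (Bregman–Newton method for the Pareto front).

**Step 1.** Compute $x=\mathrm{Move}(x^0,0,e)$ and store the node $(e,x,I)$.

**Step 2.** If the stored cells cover $W$, stop and return the points $x$ of all nodes. Otherwise choose $w\in W$ that lies in no stored cell, but lies in the closure of the cell of some node $(\bar w,\bar x,V)$.

**Step 3.** Compute $x=\mathrm{Move}(\bar x,\bar w,w)$.

**Step 4.** Compute $V'$ as in Lemma 3.3, store $(w,x,V')$, and go to Step 2.

The choice in Step 2 is possible because $W$ is connected and the cells are open and finite in number. This choice and the maximization of the determinant are computations in $\mathbb R^m$ that do not involve $h$. We count only Newton steps, including those made in tests.

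Put $\theta=1/(80m)$. Call a set of positive weights *separated* if $|w'-w|_w\ge\theta$ for every ordered pair of distinct elements.

**Proposition 3.1.** *Every triple stored by Algorithm 1 is a node and costs at most $C_m\sqrt\nu$ Newton steps. The stored weights are distinct and form a separated set. If the algorithm stops, it returns an $\varepsilon$-approximation.*

*Proof.* By (2.3), $J(0,e)\le2m\nu$, which bounds the cost of Step 1. By (3.2), a weight $w$ in the closure of the cell at $\bar w$ satisfies $|w-\bar w|_{\bar w}\le1/2$. So Lemmas 3.1(c) and 3.3 apply in Steps 3 and 4. These steps cost at most $(16+32|\mathcal G|)\sqrt\nu$ Newton steps.

If $w'$ is stored after $w$, then it lies outside the cell at $w$, and (3.2) gives $|w'-w|_w\ge2\theta$. If we had $|w-w'|_{w'}<\theta$, Lemma 3.1(c) would contradict this bound. Hence the weights are separated.

Suppose that the algorithm stops, and let $\lambda\in\Delta$. The weight $u=e+R\lambda$ lies in the cell of a node $(w,x,V)$. By (2.2) and Lemma 3.1(c), $g(u,F(x))\le2$. If $z$ minimizes $\langle\lambda,F\rangle$ on $\bar S$, then
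$$
R\,g(\lambda,F(x))=\langle u-e,F(x)-F(z)\rangle\le2+m .
$$
This is (2.1). ∎

## 4. The Number of Newton Steps

It remains to count separated weights. We count those with large caps by a volume argument in objective space, and those with small caps by a volume argument in weight space. In the next two lemmas, $\mathcal W\subset W^*$ is a finite separated set and $\gamma>0$.

**Lemma 4.1.** *At most $C_m/(R\gamma)$ weights $w\in\mathcal W$ have $\operatorname{vol}\Gamma(w)>\gamma$.*

*Proof.* The symmetric body $K_w=\Gamma(w)-\Gamma(w)$ has support function $|\cdot|_w$. Let $z_w$ be the centroid of $\Gamma(w)$. The classical inclusion $z_w-\Gamma(w)\subset m(\Gamma(w)-z_w)$ gives
$$
z_w+2\kappa K_w\subset\Gamma(w),\qquad\text{where }\kappa=\frac1{2m+2}.
$$
Put $E_w=z_w+\kappa K_w$. Then $\operatorname{vol}E_w\ge\kappa^m\operatorname{vol}\Gamma(w)$.

We claim that each point lies in at most $C_m$ of the sets $E_w$. Let $y\in E_w\cap E_{w'}$. The set $y+\kappa K_w$ lies in $U$ and is symmetric about $y$. The affine function $g(w',\cdot)$ is nonnegative on this set and at most $1$ at $y$, so it is at most $2$ on the set. Lemma 3.1(b) gives $\kappa|\cdot|_w\le|\cdot|_{w'}$. The same holds with $w$ and $w'$ exchanged.

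Now fix $\bar w$ with $y\in E_{\bar w}$. In the single norm $|\cdot|_{\bar w}$, all weights $w$ with $y\in E_w$ have norm at most $1/\kappa$, because $|w|_w=1$. Their mutual distances in this norm are at least $\kappa\theta$. There are thus at most $(1+2/(\kappa^2\theta))^m$ of them, which proves the claim.

For $w\in W^*$ and $y\in\Gamma(w)$, we have $g(w,y-e/R)\le1-(R+m)/R<0$. Together with (3.1), this shows that every $E_w$ lies in
$$
\Omega=\{y\in U\cap[0,2]^m:\ y-e/R\notin U\}.
$$
Each line parallel to $e$ meets $\Omega$ in a set of length at most $\sqrt m/R$. Hence $\operatorname{vol}\Omega\le C_m/R$. By the claim, $\sum_{w\in\mathcal W}\operatorname{vol}\Gamma(w)\le C_m/R$, and the lemma follows. ∎

Let $d\lambda$ be the uniform probability measure on $\Delta$, and put
$$
G(\lambda)=\operatorname{vol}\{y\in U:g(\lambda,y)\le\varepsilon\}.
$$

**Lemma 4.2.** *The number of weights $w\in\mathcal W$ with $\operatorname{vol}\Gamma(w)\le\gamma$ is at most*
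$$
C_mR^m\int_\Delta\min\{\gamma,G(\lambda)\}\,d\lambda .
$$

*Proof.* The balls $B_w=\{u:|u-w|_w\le\theta/6\}$, $w\in\mathcal W$, are disjoint. Indeed, if $u\in B_w\cap B_{w'}$, then Lemma 3.1(c) gives $|\cdot|_w\le2|\cdot|_u\le4|\cdot|_{w'}$. Hence $|w'-w|_w\le5\theta/6$, and so $w=w'$.

Next we show that
$$
\operatorname{vol}B_w\cdot\operatorname{vol}\Gamma(w)\ge(\theta/6)^m/(m!)^2 .\tag{4.1}
$$
This product is unchanged by translations, and by a linear change of the variable $y$ combined with the dual change of $u$. We may therefore suppose that a simplex of maximal volume in $\Gamma(w)$ has as vertices the origin and the unit coordinate vectors. Then $\operatorname{vol}\Gamma(w)\ge1/m!$, and maximality gives $\Gamma(w)\subset[-1,1]^m$. Thus $|v|_w\le2\|v\|_1$, so the unit ball of $|\cdot|_w$ has volume at least $1/m!$. This proves (4.1).

Write $u\in B_w$ as $u=t\lambda$ with $\lambda\in\Delta$. Lemma 3.1(a) gives $R/2\le t\le3R$. By Lemma 3.1(c), every $y\in\Gamma(w)$ satisfies $g(\lambda,y)\le2/t\le4/R\le\varepsilon$. For the weights being counted, we therefore have
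$$
\operatorname{vol}\Gamma(w)\le\min\{\gamma,G(\lambda)\}\qquad\text{whenever }t\lambda\in B_w .
$$
Integrate this inequality over the disjoint balls $B_w$, using $du=t^{m-1}\,dt\,d\lambda/(m-1)!$, and apply (4.1). ∎

We can now prove the main result.

**Theorem 4.1.** *Assume A1–A3 and let $0<\varepsilon\le1$. Algorithm 1 stops and returns an $\varepsilon$-approximation contained in $S$. Its total number $N$ of Newton steps satisfies*
$$
N\le C_m\sqrt\nu\;\varepsilon^{-(m-1)/2}.\tag{4.2}
$$
*Moreover, for every integer $T\ge T(11m\varepsilon)$, and in particular for $T=T(\varepsilon)$,*
$$
N\le C_m\sqrt\nu\;T\log^{m-1}\Big(2+\frac{\varepsilon^{1-m}}{T^2}\Big).\tag{4.3}
$$

*Proof.* By Proposition 3.1, it suffices to bound the size of every finite separated subset of $W$ by the right sides of (4.2) and (4.3) without the factor $\sqrt\nu$. We first consider a separated set $\mathcal W\subset W^*$. Lemmas 4.1 and 4.2 give
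$$
|\mathcal W|\le\frac{C_m}{R\gamma}+C_mR^m\int_\Delta\min\{\gamma,G(\lambda)\}\,d\lambda .\tag{4.4}
$$
The choice $\gamma=R^{-(m+1)/2}$ yields $|\mathcal W|\le C_mR^{(m-1)/2}$, as required for (4.2).

For (4.3), take $\gamma=1/(RT)$. The first term in (4.4) is then $C_mT$. Choose a subdivision with at most $T$ simplices as in the definition of $T(11m\varepsilon)$. Let $\tau$ be one of them, with vertices $a^1,\dots,a^m$. Its measure is $|\tau|=|\det(a^1,\dots,a^m)|$.

For $\lambda=\sum_i\alpha_ia^i$ with $\alpha\in\Delta$, the inequality $\sigma(\lambda)\le\langle\lambda,y_\tau\rangle$ gives
$$
\sigma(\lambda)-\sum_i\alpha_i\sigma(a^i)\le\sum_i\alpha_i\,g(a^i,y_\tau)\le11m\varepsilon .
$$
Hence every $y\in U$ with $g(\lambda,y)\le\varepsilon$ satisfies
$$
\sum_i\alpha_i\,g(a^i,y)\le12m\varepsilon,
$$
and all terms in this sum are nonnegative. The affine map $y\mapsto(g(a^i,y))_{i=1}^m$ multiplies volumes by $|\tau|$. Therefore
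$$
G(\lambda)\le\frac{(12m\varepsilon)^m}{|\tau|\,\alpha_1\cdots\alpha_m}.
$$
Put $M_\tau=R^m|\tau|\gamma$. Since $d\lambda=|\tau|\,d\alpha$ and $R\varepsilon=m+2$, we obtain
$$
\begin{aligned}
R^m\int_\tau\min\{\gamma,G\}\,d\lambda
&\le C_m\int_\Delta\min\Big\{M_\tau,\frac1{\alpha_1\cdots\alpha_m}\Big\}d\alpha\\
&\le C_m\log^{m-1}(2+M_\tau).
\end{aligned}\tag{4.5}
$$
To verify the last inequality, split $\Delta$ into two parts. The part where some $\alpha_i\le1/(2+M_\tau)$ has measure at most $C_m/(2+M_\tau)$, so it contributes at most $C_m$. On the other part, one coordinate is at least $1/m$, and we integrate $1/\alpha_i$ over $[1/(2+M_\tau),1]$ in each of the remaining $m-1$ coordinates.

We have $\sum_\tau M_\tau=R^{m-1}/T$, and the function $t\mapsto\log^{m-1}(\exp(m)+t)$ is concave for $t\ge0$. Add terms with $M_\tau=0$ if there are fewer than $T$ simplices. Jensen's inequality then bounds the sum of (4.5) over all $\tau$ by
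$$
C_mT\log^{m-1}\Big(\exp(m)+\frac{R^{m-1}}{T^2}\Big)
\le C_mT\log^{m-1}\Big(2+\frac{\varepsilon^{1-m}}{T^2}\Big).
$$
This is the bound required for (4.3).

It remains to consider the segment in $W$. Since $|t'e-te|_{te}=|t'-t|/t$, a separated subset of it has at most $C_m\log(2/\varepsilon)$ points. This term is absorbed in (4.2). It is also absorbed in (4.3): by the factor $T$ if $T\ge\varepsilon^{-1/4}$, and by the logarithmic factor otherwise. ∎

Combining (4.3) with Lemma 2.1 gives a bound in terms of the smallest possible output.

**Corollary 4.1.** *Under the hypotheses of Theorem 4.1, let $m\in\{2,3\}$ and let $k\ge k(10m\varepsilon)$; for example, $k=k(\varepsilon)$. Then*
$$
N\le C\sqrt\nu\;k\log^{m-1}\Big(2+\frac{\varepsilon^{1-m}}{k^2}\Big)
$$
*with an absolute constant $C$.*

The barrier was used only to obtain points satisfying (2.2) and to bound their cost. This gives a statement about the weighted sum method as well.

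**Corollary 4.2.** *Assume A1 and let $0<\varepsilon\le1$. Suppose that an oracle returns, for any $\lambda\in\Delta$, a point $x\in\bar S$ with $g(\lambda,F(x))\le\varepsilon/(4m+8)$. Then an $\varepsilon$-approximation can be found with a number of calls bounded by the right sides of (4.2) and (4.3) without the factor $\sqrt\nu$. For three objectives, $O(k(\varepsilon)\log^2(2/\varepsilon))$ calls suffice.*

*Proof.* Replace each run of Move by one oracle call at the normalized target weight, and omit the budget from the test. By the first condition of the test, every target weight $u$ satisfies $\sum_ju_j\le2(R+m)\le4R$. The returned point therefore has $u$-gap at most $1$. The proofs of correctness, of separation and of the bounds on the number of nodes are unchanged. ∎

## 5. Lower Bounds and Examples

A *short-step run* of length $N$ is a list of interior points $x^0,\dots,x^N$ in which every $x^i$ with $i\ge1$ has a parent $x^p$, $p<i$, such that
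$$
\|x^i-x^p\|_{x^p}\le1/2 .
$$
In this definition the starting point and the directions are arbitrary. The run may use complete knowledge of the problem, and may return to earlier points at no cost. By Lemma 2.2, Algorithm 1 produces a short-step run. Our lower bounds concern this model with a specified barrier, and do not apply to long-step methods.

Take a problem satisfying A1 with a barrier $h$ of parameter $\nu_0$. Its *$r$-fold average* has feasible set $\bar S^r$, objective $\frac1r\sum_{l=1}^rF(x_l)$ and barrier $\sum_{l=1}^rh(x_l)$. It has the same upper image, and its barrier has parameter $r\nu_0$.

**Theorem 5.1.** *Suppose that the points of a short-step run of length $N$ for the $r$-fold average form an $\varepsilon$-approximation.*

*(a) We have*
$$
N\ge\frac{\sqrt r}{2m+3}\,\big(k(10m\varepsilon)-1\big).
$$

*(b) Let $q\ge2$ and $\delta\ge8\varepsilon$. If there are $\lambda^1,\dots,\lambda^q\in\Delta$ for which the sets $\{y\in U:g(\lambda^i,y)<\delta\}$ are pairwise disjoint, then*
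$$
N\ge\tfrac18\sqrt r\;q\log(\delta/\varepsilon).
$$

*Proof.* For a step from $x$ to $x'$, let $\rho_l=\|x_l'-x_l\|_{x_l}$. Then $\rho_l\le1/2$ and $\sum_l\rho_l\le\sqrt r/2$. The function $g(\lambda,F(\cdot))$ is affine and nonnegative on $S$. By (N1), its change from $x_l$ to $x_l'$ is at most $\rho_l$ times its value at $x_l$. Thus, for all $\lambda\in\Delta$,
$$
\exp(-2\rho_l)\,g(\lambda,F(x_l))\le g(\lambda,F(x'_l))\le\exp(2\rho_l)\,g(\lambda,F(x_l)).\tag{5.1}
$$

(a) Put $M=2m+3$ and $s=\lceil\sqrt r/M\rceil$. View the run as a rooted tree. Group the vertices other than the root into $s$ classes by their depth modulo $s$, and mark the root and a smallest class. At most $1+MN/\sqrt r$ vertices are marked, and every vertex lies at most $s-1$ steps below a marked one.

For each marked vertex $a$, choose a centerpoint $y_a$ of $F(a_1),\dots,F(a_r)$. This is a point such that every closed half-space containing it contains at least $r/(m+1)$ of these points, counted with multiplicity [16]. It lies in their convex hull, and hence in $F(\bar S)$.

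Given $\lambda\in\Delta$, (2.1) provides a vertex $x$ with $\frac1r\sum_lg(\lambda,F(x_l))\le\varepsilon$. Let $a$ be a marked vertex at most $s-1$ steps above $x$, and let $\ell_l$ be the sum of the numbers $2\rho_l$ over these steps. Then
$$
\frac1r\sum_l\ell_l\le\frac{s-1}{\sqrt r}\le\frac1M .
$$
By Markov's inequality, all but a fraction $2/M<1/(m+1)$ of the indices satisfy both $\ell_l\le1$ and $g(\lambda,F(x_l))\le M\varepsilon$. For these indices, (5.1) gives
$$
g(\lambda,F(a_l))\le\exp(1)M\varepsilon\le10m\varepsilon .
$$
The centerpoint property now forces $g(\lambda,y_a)\le10m\varepsilon$. So the points $y_a$ are the objective vectors of a $10m\varepsilon$-approximation, and $k(10m\varepsilon)\le1+MN/\sqrt r$.

(b) Let $L=\log(\delta/\varepsilon)\ge2$. Define $\varphi(0)=L$ and
$$
\varphi(t)=\min\{L,\max\{0,\log(\delta/t)\}\}\quad(t>0),\qquad
\Phi_i(x)=\frac1r\sum_l\varphi\big(g(\lambda^i,F(x_l))\big).
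$$
By disjointness, each component $x_l$ contributes to at most one $\Phi_i$. Hence $\sum_i\Phi_i(x^0)\le L$. Together with (5.1), it also follows that every step satisfies
$$
\sum_i|\Phi_i(x')-\Phi_i(x)|\le\frac4r\sum_l\rho_l\le\frac2{\sqrt r}.
$$
Since $\varphi(t)\ge L-t/(2\varepsilon)$, (2.1) shows that each $\Phi_i$ is at least $L-1/2$ at some vertex. Summing the changes of all $\Phi_i$ over all edges of the tree, we get
$$
\frac{2N}{\sqrt r}\ge q\Big(L-\frac12\Big)-L\ge\frac{qL}4 .
$$
This completes the proof. ∎

We apply the theorem to a ball, to a polygon and to an arbitrary front. We use the fact that every nonempty bounded open convex set in $\mathbb R^n$ has a self-concordant barrier with parameter $O(n)$ [18].

**Theorem 5.2.** *In the following statements, the problems satisfy A1 and A2, and the lower bounds hold for every short-step run whose points form an $\varepsilon$-approximation.*

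*(a) For each $m\ge2$ and each integer $\nu\ge1$, there is a problem on which*
$$
N\ge c_m\sqrt\nu\,\varepsilon^{-(m-1)/2}
$$
*for all $\varepsilon$ below a threshold depending only on $m$. Thus the order of (4.2) is optimal.*

*(b) There are absolute constants $c,\nu_0>0$ with the following property. If $\nu\ge\nu_0$, $k\ge2$ is an integer and $16(k+1)^2\varepsilon\le1$, then there is a bi-objective problem with $k(\varepsilon)\le k$ on which*
$$
N\ge c\sqrt\nu\,k\log\Big(2+\frac1{\varepsilon k^2}\Big).
$$
*Thus the order of Corollary 4.1 is optimal for $m=2$ in this range.*

*(c) Let $m\le3$, and let $U$ be the upper image of any problem satisfying A1 with $k=k(10m\varepsilon)\ge2$. For every integer $r\ge1$, there is a problem with upper image $U$ and $\nu=O(r)$ on which $N=\Omega(\sqrt r\,k)$. On this problem Algorithm 1, started as in A3, takes $O(\sqrt r\,k\log^{m-1}(2/\varepsilon))$ steps.*

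*Proof.* (a) Let $S\subset\mathbb R^m$ be the open ball with center $e/2$ and radius $1/2$, and let $F(x)=x$. The barrier $-\log(1/4-\|x-e/2\|_2^2)$ has parameter $1$. The minimizer of $\langle\lambda,\cdot\rangle$ on $\bar S$ is
$$
y^\lambda=e/2-\lambda/(2\|\lambda\|_2).
$$
Restrict attention to weights $\lambda\in\Delta$ with $\lambda\ge e/(2m)$. Suppose that $y=x+z$, with $x\in\bar S$ and $z\ge0$, has $\lambda$-gap less than $\delta\le1$. Then
$$
\|z\|_1\le2m\delta,\qquad\|x-y^\lambda\|_2^2\le\delta/\|\lambda\|_2\le\sqrt m\,\delta .
$$
Hence $\|y-y^\lambda\|_2\le C_m\sqrt\delta$. The points $y^\lambda$ cover a nonempty relatively open part of the sphere. For small $\delta$, we can therefore choose $q\ge c_m\delta^{-(m-1)/2}\ge2$ weights whose sets in Theorem 5.1(b) are disjoint. Apply that theorem with $\delta=8\varepsilon$ and $r=\nu$.

(b) For $1\le i\le k$, put
$$
t_i=\frac i{k+1},\qquad y^i=\big(t_i^2,(1-t_i)^2\big),\qquad\lambda^i=(1-t_i,t_i).
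$$
Let $\bar S=\operatorname{conv}\{y^1,\dots,y^k,e\}$ and $F(x)=x$. This polygon has a barrier whose parameter is an absolute constant $\nu_0$. Its upper image is $\operatorname{conv}\{y^1,\dots,y^k\}+\mathbb R^2_+$, so $k(\varepsilon)\le k$.

A direct computation gives $g(\lambda^i,y^j)=(t_i-t_j)^2$. If $y\ge\sum_j\alpha_jy^j$ for convex coefficients $\alpha_j$, it follows that
$$
g(\lambda^i,y)\ge\frac{1-\alpha_i}{(k+1)^2}.
$$
At most one coefficient exceeds $1/2$. Therefore Theorem 5.1(b) applies with $q=k$ and $\delta=1/(2(k+1)^2)\ge8\varepsilon$. Take $r=\lfloor\nu/\nu_0\rfloor$, and observe that
$$
2+\frac1{\varepsilon k^2}\le2+\frac{9\delta}{2\varepsilon}\le\Big(\frac\delta\varepsilon\Big)^2 .
$$

(c) Take $F(\bar S)$, viewed in its affine hull, as a new feasible set, with the coordinates of $\mathbb R^m$ as objectives. Its upper image is $U$. Its dimension is between one and three, so it has a barrier whose parameter is an absolute constant. Apply Theorem 5.1(a) and Corollary 4.1 to its $r$-fold average. ∎

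## References

[1] A. Abdelkader, D.M. Mount, Economical Delone sets for approximating convex bodies, Proc. 16th Scandinavian Symposium and Workshops on Algorithm Theory, 2018.

[2] M.A.T. Ansary, J. Dutta, Newton's methods using Bregman functions for convex multiobjective optimization, J. Nonlinear Var. Anal. 11 (2027), 115–132.

[3] Ç. Ararat, F. Ulus, M. Umer, Convergence analysis of a norm minimization-based convex vector optimization algorithm, SIAM J. Optim. 34 (2024).

[4] R. Arya, S. Arya, G.D. da Fonseca, D.M. Mount, Optimal bound on the combinatorial complexity of approximating polytopes, ACM Trans. Algorithms 18 (2022).

[5] B. Awerbuch, R. Kleinberg, Online linear optimization and adaptive routing, J. Comput. System Sci. 74 (2008), 97–114.

[6] E. Bergou, Y. Diouane, V. Kungurtsev, Complexity iteration analysis for strongly convex multi-objective optimization using a Newton path-following procedure, arXiv:2004.02979.

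[7] V. Blanco, J. Puerto, S. El-Haj Ben-Ali, A semidefinite programming approach for solving multiobjective linear programming, arXiv:1112.6075.

[8] E.M. Bronshtein, L.D. Ivanov, The approximation of convex sets by polyhedra, Siberian Math. J. 16 (1975), 852–853.

[9] C. Daskalakis, I. Diakonikolas, M. Yannakakis, How good is the Chord algorithm?, SIAM J. Comput. 45 (2016), 811–858.

[10] I. Diakonikolas, M. Yannakakis, Succinct approximate convex Pareto curves, Proc. 19th ACM–SIAM Symposium on Discrete Algorithms, 2008, 74–83.

[11] R.M. Dudley, Metric entropy of some classes of sets with differentiable boundaries, J. Approx. Theory 10 (1974), 227–236.

[12] P. Dvurechensky, Y. Nesterov, Global performance guarantees of second-order methods for unconstrained convex minimization, CORE Discussion Paper, 2018.

[13] J. Fliege, An efficient interior-point method for convex multicriteria optimization problems, Math. Oper. Res. 31 (2006), 825–845.

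[14] J. Fliege, L.M. Graña Drummond, B.F. Svaiter, Newton's method for multiobjective optimization, SIAM J. Optim. 20 (2009), 602–626.

[15] A.V. Lotov, V.A. Bushenkov, G.K. Kamenev, Interactive Decision Maps, Kluwer, 2004.

[16] J. Matoušek, Lectures on Discrete Geometry, Springer, 2002.

[17] Y. Nesterov, Lectures on Convex Optimization, 2nd ed., Springer, 2018.

[18] Y. Nesterov, A. Nemirovskii, Interior-Point Polynomial Algorithms in Convex Programming, SIAM, 1994.

[19] Y. Nesterov, M.J. Todd, On the Riemannian geometry defined by self-concordant barriers and interior-point methods, Found. Comput. Math. 2 (2002), 333–361.

[20] G. Rote, The convergence rate of the sandwich algorithm for approximating convex functions, Computing 48 (1992), 337–361.

[21] C. Vernicos, C. Walsh, Flag-approximability of convex bodies and volume growth of Hilbert geometries, Ann. Sci. Éc. Norm. Supér. 54 (2021).

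[22] Y. Wu, Y. Wang, Y. Hu, Global $o(1/k^2)$ merit complexity of regularized Newton methods for convex multiobjective optimization, arXiv:2606.30250.
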